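# Inhomogeneity can lower the synchronization threshold of noisy modular Kuramoto networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a mismatch of natural frequencies can create synchrony in the noisy Kuramoto model with symmetric, attractive, sinusoidal coupling. The networks are weighted and consist of modules of $n$ oscillators, each joined to the rest through one port. For unit noise and all-to-all coupling of total strength $K$ between the ports, identical oscillators have threshold $K=2$, whatever the module. We prove that detuning one oscillator in a suitably designed module ($n\ge3$) gives synchrony at any prescribed $K>4/(1+\sqrt{n-1})$, and that no modules and no frequencies give it for $K<4/(1+\sqrt n)$. With large designed modules, an arbitrarily small mismatch raises the stationary order parameter from nearly 0 to nearly 1 on arbitrarily large networks of bounded degree. Independent random frequencies with a suitable two-valued law do the same for the ports.

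---

The Kuramoto model is the standard description of how coupling overcomes noise and diversity in a population of oscillators [1]. In its usual form, noise and diversity act in the same direction: spreading the natural frequencies raises the coupling at which incoherence loses stability [2,3]. For identical oscillators on an undirected network the stationary state is the equilibrium XY model, where a correlation inequality shows that frozen phase disorder can only weaken order [4]. One therefore expects identical frequencies to be the best choice on every such network.

Inhomogeneity is known to help in other models. Bolhasani and Valizadeh found that a small mismatch protects two pulse-coupled type-I neurons from noise-induced phase slips [5]. Related effects occur with amplitude variables and directed or delayed links [6,7], and with three-body interactions [8]. The general theory of Montanari, Zanin and Motter traces improvements of linear stability to a non-Hermitian Jacobian, and treats the undirected first-order Kuramoto model as the case where homogeneity is optimal [9]. Cross showed that in a fully locked state of this model, the frequencies have no influence on the weak-noise diffusion of the collective phase [10]. Here we show that inhomogeneity can nevertheless cause a synchronization transition in this model, and we find how far it can move the threshold. The states involved contain unlocked oscillators, so they lie outside the scope of [9,10].

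Our model is

$$d\theta_i=\Big[\omega_i+\sum_jg_{ij}\sin(\theta_j-\theta_i)\Big]dt+\sqrt2\,dW_i,\qquad g_{ij}=g_{ji}\ge0,\tag{1}$$

with independent Brownian motions $W_i$. Frequencies and couplings are thus measured in units of the noise intensity. The process has a unique stationary law on the torus, and $\langle\cdot\rangle$ denotes averages in it.

The oscillators form $N$ modules of $n$ oscillators each. The first oscillator of module $a$, with phase $\theta_{a1}$, is its *port*. Different modules are linked only through their ports, with weights $J_{ab}$, where $J_{aa}=0$. We use the order parameters

$$R=\Big|\frac1N\sum_ae^{i\theta_{a1}}\Big|,\qquad R_{\rm all}=\Big|\frac1{Nn}\sum_{a,j}e^{i\theta_{aj}}\Big|.$$

We call $J$ a *$(K,\eta)$-expander* if its row sums equal $K$ and its operator norm on vectors of zero sum is at most $\eta$. The complete graph has $\eta=K/(N-1)$. Non-bipartite Ramanujan graphs of degree $d$ with weights $K/d$ have $\eta\le2K/\sqrt d$ [11]. So every $\eta>0$ is available at bounded degree, with arbitrarily large $N$.

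Suppose first that all frequencies are equal. The stationary density is then proportional to $\exp\sum_{i<j}g_{ij}\cos(\theta_i-\theta_j)$. Integrating over the phase differences inside each module leaves the ports with the law

$$\mu_J\propto\exp\sum_{a<b}J_{ab}\cos(\theta_{a1}-\theta_{b1}).\tag{2}$$

The modules have dropped out, however large or strongly coupled they are. On the complete graph $R$ therefore tends to the classical value $r(K)$, where $r(\beta)$ is the largest root of $r=I_1(\beta r)/I_0(\beta r)$. This root is positive exactly when $\beta>2$, and tends to 1 as $\beta\to\infty$.

With one detuned oscillator, a module can act on its port as a refrigerator.

**Theorem 1.** *Let $n\ge3$, $\delta>0$ and $\kappa_n=(1+\sqrt{n-1})/2$. In each of the following cases there is a connected module of $n$ oscillators, $n-1$ of them with equal frequencies, such that the stated conclusion holds for networks of copies of this module.*

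*(a) Given any finite port network $J$, every correlation $\langle\cos(\theta_{a1}-\theta_{b1})\rangle$ is within $\delta$ of its value under $\mu_{\kappa_nJ}$.*

*(b) Given $K>2/\kappa_n$, there are $\eta,c>0$ such that, for all large $N$ and every $(K,\eta)$-expander,*

$$\mathbb P\big(|R-r(\kappa_nK)|>\delta\big)\le3e^{-cN}\tag{3}$$

*in the stationary state.*

Part (a) shows that identical frequencies can be suboptimal already for two triangles joined by an edge. Part (b) is a phase transition, since the module and the noise stay fixed as $N\to\infty$.

The mechanism is a relative of the one in [5]. The module consists of the port, a rigid cluster of $M=n-2$ oscillators, and a strongly detuned relay linked to both. The relay never locks. On averaging over its rotation, the port phase $\theta_1$ and the cluster phase $\theta_2$ obey

$$\begin{aligned}
d\theta_1&=\Lambda\big[\Delta-k\sin\phi+b(1-\cos\phi)\big]dt+u\,dt+\sqrt2\,dW_1,\\
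M\,d\theta_2&=\Lambda\big[k\sin\phi+b(1-\cos\phi)\big]dt+\sqrt{2M}\,dW_2.
\end{aligned}\tag{4}$$

Here $\phi=\theta_1-\theta_2$, $u$ is the force from the other ports, and $\Lambda$ is large. The relay has produced the type-I interaction $1-\cos\phi$, and for $k=0$ the equation for $\phi$ has the form studied in [5]. As there, the mismatch $\Delta$ moves the locked state to a point where this interaction has nonzero slope.

At that point the two restoring forces are unequal, so the weight $w$ of the port in the collective phase is no longer tied to its share $1/(M+1)$ of the locked oscillators. The collective phase responds to $u$ with mobility $w$, and diffuses with coefficient $w^2+(1-w)^2/M$. The ratio of the two is an effective inverse temperature. It equals 1 at $w=1/(M+1)$, and

$$\max_w\frac{w}{w^2+(1-w)^2/M}=\frac{1+\sqrt{M+1}}2,\qquad\text{attained at }w=\frac1{\sqrt{M+1}}.\tag{5}$$

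Several ingredients have precedents. Unequal weights in the collective phase under non-odd coupling are studied in [10,12,13]. Interaction through a detuned hub is known from remote synchronization [14]. Driven particles can diffuse more slowly than the Einstein relation predicts [15]. We obtain such cooling within Eq. (1), and control the stationary state uniformly in $N$.

The next theorem shows that no other module does appreciably better. It assumes neither locking nor weak noise.

**Theorem 2.** *Put $K_n=4/(1+\sqrt n)$. Take any modules of $n\ge1$ oscillators, possibly all different and with arbitrary frequencies, on a $(K,\eta)$-expander with $0<K<K_n$. Then*

$$\langle R^2\rangle\le\frac{\eta(K_n+\eta)}{K(K_n-K)},\qquad
\langle R_{\rm all}^2\rangle\le\frac2N+n\big(K^2\langle R^2\rangle+\eta^2\big).\tag{6}$$

*The same holds if the drift inside each module is an arbitrary smooth function of its phase differences.*

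On the complete graph both bounds are $O(1/N)$. Let $K_*(n)$ be the infimum of the couplings at which copies of some Kuramoto module of size $n$ give $\liminf_N\langle R^2\rangle>0$ on that graph. Theorems 1 and 2 give the square-root law

$$\frac4{1+\sqrt n}\;\le\;K_*(n)\;\le\;\frac4{1+\sqrt{n-1}}\qquad(n\ge3),\tag{7}$$

against the threshold 2 of identical oscillators. If arbitrary smooth internal interactions are allowed, the left-hand value is exact.

The detuning in Theorem 1 is large and carefully placed. With larger modules, either feature can be removed.

**Theorem 3.** *Let $0<K<2$ and $\delta>0$. For each of (a) and (b) there are a connected weighted module graph and $\eta>0$ with the following properties, for copies of this graph on any $(K,\eta)$-expander with $N$ large. Identical frequencies give $\langle R\rangle\le\delta$ and $\langle R_{\rm all}\rangle\le\delta$. However:*

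*(a) Some frequencies with $\max_i|\omega_i|\le\delta$ give $\langle R_{\rm all}\rangle\ge1-\delta$.*

*(b) There is a two-valued law, independent of $N$, such that drawing all frequencies independently from it gives $\langle R\rangle\ge1-\delta$, with probability tending to 1 as $N\to\infty$.*

Part (b) concerns the ports only, and the law it uses has rare, large detunings.

In summary, frequency mismatch can turn an incoherent Kuramoto network into a synchronized one, with no change in couplings or noise. For single-port modules of size $n$ coupled all-to-all, the best reduction of the threshold is by a factor asymptotic to $\sqrt n/2$. Our modules have strong internal links, obtained by successive limits, and we do not claim that the effect is typical. Whether it can lower the threshold on a finite-dimensional lattice, or with Gaussian frequencies, remains open. All proofs are in the Supplementary Material.

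---

[1] Y. Kuramoto, *Chemical Oscillations, Waves, and Turbulence* (Springer, 1984).

[2] H. Sakaguchi, Prog. Theor. Phys. **79**, 39 (1988).

[3] S. H. Strogatz and R. E. Mirollo, J. Stat. Phys. **63**, 613 (1991).

[4] A. Messager, S. Miracle-Solé and C. Pfister, Commun. Math. Phys. **58**, 19 (1978).

[5] E. Bolhasani and A. Valizadeh, *Stabilizing synchrony by inhomogeneity*, Sci. Rep. **5**, 13854 (2015).

[6] T. Nishikawa and A. E. Motter, Phys. Rev. Lett. **117**, 114101 (2016).

[7] Y. Zhang, J. L. Ocampo-Espindola, I. Z. Kiss and A. E. Motter, PNAS **118**, e2024299118 (2021).

[8] Z. Wang, J. Zhu, W. Qi and X. Liu, arXiv:2603.14950.

[9] A. N. Montanari, P. Zanin and A. E. Motter, arXiv:2609.25226.

[10] M. C. Cross, arXiv:1109.3684.

[11] A. Lubotzky, R. Phillips and P. Sarnak, Combinatorica **8**, 261 (1988).

[12] H. Kori, Y. Kawamura, H. Nakao, K. Arai and Y. Kuramoto, Phys. Rev. E **80**, 036207 (2009).

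[13] N. Masuda, Y. Kawamura and H. Kori, arXiv:0911.5013.

[14] V. Vlasov and A. Bifone, Sci. Rep. **7**, 10403 (2017).

[15] K. Sasaki and S. Amari, J. Phys. Soc. Jpn. **74**, 2226 (2005).

[16] H. Föllmer, Lect. Notes Control Inf. Sci. **69**, 156 (1985); C. Léonard, *Girsanov theory under a finite entropy condition*, Séminaire de Probabilités XLIV (2012).

[17] G. Giacomin, K. Pakdaman and X. Pellegrin, Nonlinearity **25**, 1247 (2012); arXiv:1107.4501.

[18] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems* (Springer, 1984).

[19] A. Dechant and S.-i. Sasa, PNAS **117**, 6430 (2020).

---

# Supplementary Material

## I. Reduction of a module to one phase

Fix $K>0$, and let $\|x\|$ be the distance from $x$ to $2\pi\mathbb Z$. A *unit* is a finite system

$$m_i\,d\theta_i=\big[f_i(\theta)+\mathbf 1_{i=1}\,u(t)\big]dt+\sqrt{2m_i}\,dW_i,\tag{S1}$$

with masses $m_i\ge1$ and smooth periodic functions $f_i$ of the phase differences. It is a *Kuramoto unit* if $f_i=m_i\omega_i+\sum_jg_{ij}\sin(\theta_j-\theta_i)$. A module is a Kuramoto unit with all masses equal to 1.

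A *run* is a solution of (S1) on any filtered probability space on which $W$ is a Brownian motion, with any initial state and any progressively measurable force $|u|\le K$. In a network whose $J$ has row sums at most $K$, every module performs a run.

**Ideal units.** A unit is *$(\kappa,\varepsilon)$-ideal*, with *clock* $(\nu,\tau)\in\mathbb R\times(0,\infty)$ and *core* $C$, if there are $t_0\ge0$ and a unit vector $e$ with the following property. In every run, with probability at least $1-\varepsilon$, we have for all $t\in[t_0,t_0+\tau/\varepsilon]$

$$\Big\|\theta_1(t)-\theta_1(t_0)-\nu(t-t_0)-\frac\kappa\tau\int_{t_0}^tu-\sqrt{\frac2\tau}\;e\cdot\big(W(t)-W(t_0)\big)\Big\|\le\varepsilon,\tag{S2}$$

and $\|\theta_i(t)-\theta_1(t)\|\le\varepsilon$ for all $i\in C$. On the complementary event the run *fails*. The time $t_0$ can always be increased, by restarting the run later.

**Limits of units.** Suppose some oscillators of the units $A_\Lambda$ are assigned to those of a unit $A$ by a fixed map $\iota$, port to port. We say that $A_\Lambda$ *tends to* $A$ if, for each $\delta>0$, there is $s\ge0$ such that the following holds for each $T$ and all large $\Lambda$. Every run $\theta$ of $A_\Lambda$ is accompanied by a run $\hat\theta$ of $A$, started at time $s$ with the same force, such that

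$$\mathbb P\big(\|\theta_i-\hat\theta_{\iota(i)}\|\le\delta\text{ on }[s,s+T]\text{ for all assigned }i\big)\ge1-\delta.$$

The noise of $\hat\theta$ must be $\Pi W$, for a fixed matrix $\Pi$ with orthonormal rows.

The triangle inequality gives a *transfer rule*. If $A$ is $(\kappa,\varepsilon)$-ideal and $\varepsilon'>\varepsilon$, then $A_\Lambda$ is $(\kappa,\varepsilon')$-ideal for large $\Lambda$, with the same clock and with core $\iota^{-1}(C)$.

**Lemma 1 (locking).** *Let $G$ be a constant plus a first harmonic, with $G(\phi^*)=0>G'(\phi^*)$. Let $d\phi=[\Lambda G(\phi)+v]dt+\sigma\,dB$, where $\sigma>0$ and $v$ is adapted with $|v|\le V$. For each $\delta>0$ there is $s$ such that, for each $T$ and all large $\Lambda$,*

$$\mathbb P\big(\|\phi-\phi^*\|\le\Lambda^{-2/5}\text{ on }[s,s+T]\big)\ge1-\delta,$$

*uniformly in $v$ and in the initial state.*

*Proof.* The function $G$ has exactly one other zero $\phi^\dagger$, and $G'(\phi^\dagger)>0$. Since $G$ changes sign, there are smooth periodic functions $p>0$ and $U$ with $U'=pG$. The drift of $U(\phi)$ is at least

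$$\tfrac12\Lambda pG^2+\tfrac12\sigma^2U''-V^2p/(2\Lambda).$$

We have $U''(\phi^\dagger)>0$. Hence for large $\Lambda$ this drift exceeds a constant $c>0$ on a fixed neighborhood of $\phi^\dagger$. Outside that neighborhood, and where $\|\phi-\phi^*\|\ge\frac12\Lambda^{-2/5}$, the first term is at least a constant times $\Lambda^{1/5}$, so the drift again exceeds $c$. The mean time to reach $\|\phi-\phi^*\|\le\frac12\Lambda^{-2/5}$ is therefore at most $(\max U-\min U)/c$. Choose $s$ so that this happens before time $s$ with probability at least $1-\delta/2$.

A later exit requires crossing from distance $\frac12\Lambda^{-2/5}$ to distance $\Lambda^{-2/5}$ during some interval $[t,t']$, against an inward drift of at least $c'\Lambda^{3/5}$. Then

$$\sigma|B(t')-B(t)|\ge\tfrac12\Lambda^{-2/5}+c'\Lambda^{3/5}(t'-t)\ge c''\Lambda^{1/20}(t'-t)^{9/20}.$$

The $9/20$-Hölder norm of $B$ on $[0,s+T]$ is almost surely finite, so the probability of an exit tends to zero. ∎

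**Lemma 2 (the type-I pair).** *For $M\ge1$ and $\varepsilon>0$ there are $k,b,\Lambda>0$ and $\Delta$ such that the unit (4) is $(\kappa,\varepsilon)$-ideal with $\kappa=(1+\sqrt{M+1})/2$, and has both oscillators in its core.*

*Proof.* Put $w=(M+1)^{-1/2}$ and $w'=(1-w)/M$, so that $0<w'<w$. Take $0<\phi^*<\min(1,\varepsilon/2)$ and define

$$k=\frac{w+w'}{\cos\phi^*},\qquad b=\frac{w-w'}{\sin\phi^*},\qquad H_\pm(\phi)=\pm k\sin\phi+b(1-\cos\phi).$$

Then $H_-'(\phi^*)=-2w'$ and $H_+'(\phi^*)=2w$. The phase difference obeys

$$d\phi=[\Lambda G(\phi)+u]dt+\sigma\,dB,\qquad G=\Delta+H_--H_+/M,\qquad\sigma^2=2+2/M.$$

Choose $\Delta$ so that $G(\phi^*)=0$. Since $G'(\phi^*)=-2/M$, Lemma 1 applies.

The collective phase $\Phi=w\theta_1+(1-w)\theta_2$ satisfies

$$d\Phi=[\Lambda\Gamma(\phi)+wu]dt+\sqrt2\,\ell\cdot dW,$$

where $\Gamma=w(\Delta+H_-)+w'H_+$ and $\ell=(w,(1-w)/\sqrt M)$. By construction $\Gamma'(\phi^*)=0$. With $\chi=1-\cos(\phi-\phi^*)$ and $\lambda=\Gamma''(\phi^*)/(2G'(\phi^*))$, we thus have

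$$\Gamma-\Gamma(\phi^*)=\lambda\chi'G+O(\|\phi-\phi^*\|^3).$$

On the event of Lemma 1, $\Lambda$ times the remainder is $O(\Lambda^{-1/5})$. Itô's formula gives

$$\Lambda\int_s^t\chi'G=\chi(\phi)\Big|_s^t-\int_s^t\chi'u-\frac{\sigma^2}2\int_s^t\chi''-\sigma\int_s^t\chi'\,dB.$$

Until $\phi$ leaves the locking interval, $\chi$, $\chi'$ and $\chi''-1$ are $O(\Lambda^{-2/5})$. By Doob's inequality for the stopped integral, the right side equals $-\sigma^2(t-s)/2$ up to an error that tends to zero in probability, uniformly over runs and over $t\le s+T$.

On the same event, $\theta_1-\Phi=(1-w)\phi$ varies by at most $2\Lambda^{-2/5}$. For large $\Lambda$ this proves (S2), with

$$\nu=\Lambda\Gamma(\phi^*)-\lambda\sigma^2/2,\qquad\tau=|\ell|^{-2},\qquad e=\ell/|\ell|,\qquad\kappa=w/|\ell|^2.$$

The last quantity is the value in Eq. (5). ∎

The next lemma is a stochastic form of classical second-order averaging.

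**Lemma 3 (a fast oscillator).** *Add to a unit an oscillator $\psi$ of mass $m_0\ge1$ and frequency $\Omega$, joined to oscillator $i$ by a Kuramoto link of weight $a_i$. Suppose that $\Omega\to\pm\infty$, $a_i/\sqrt{2|\Omega|}\to c_i$ and $1/m_0\to\varrho$. Then the enlarged unit tends to the original one with $f_i$ replaced by*

$$f_i\pm\Big[\frac{c_i^2}{m_i}+\varrho\,c_i\sum_jc_j\cos(\theta_i-\theta_j)\Big],\tag{S3}$$

*where the sum includes $j=i$.*

*Proof.* The new force on oscillator $i$ is $a_iS_i$, where $S_i=\sin(\psi-\theta_i)$. The drift of $\psi-\theta_i$ is

$$\Omega-m_0^{-1}\sum_ja_jS_j-a_iS_i/m_i+O(1).$$

Itô's formula for $(a_i/\Omega)\cos(\psi-\theta_i)$ therefore gives

$$\int_0^ta_iS_i=\int_0^t\frac{a_iS_i}\Omega\Big[\frac1{m_0}\sum_ja_jS_j+\frac{a_iS_i}{m_i}\Big]+O(|\Omega|^{-1/2}).$$

The error is measured in the $L^2$ norm of its supremum on $[0,T]$, and is uniform over runs.

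Now $2S_iS_j=\cos(\theta_i-\theta_j)-\cos(2\psi-\theta_i-\theta_j)$. Itô's formula for $\sin(2\psi-\theta_i-\theta_j)/(2\Omega)$ shows that the last cosine integrates to $O(|\Omega|^{-1/2})$. So the original oscillators satisfy the integral equations for (S3), up to a vanishing error. Gronwall's inequality completes the proof, with $s=0$. ∎

**Lemma 4 (splitting).** *Replace oscillator $j$ of a unit by two oscillators of masses $m'+m''=m_j$, joined by a Kuramoto link of weight $\Lambda$. The second has frequency $x$ and no other interaction. The first takes the place of $j$, with $f_j$ replaced by $f_j-m''x$. As $\Lambda\to\infty$, the new unit tends to the old one, with both pieces assigned to $j$.*

*Proof.* The difference $\theta'-\theta''$ satisfies Lemma 1 with $G=-(1/m'+1/m'')\sin\phi$. Choose real lifts with $|\theta'(s)-\theta''(s)|\le\pi$, and put $\bar\theta=(m'\theta'+m''\theta'')/m_j$.

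The strong link cancels from the equation for $\bar\theta$. That equation is the one for oscillator $j$, driven by $(\sqrt{m'}W'+\sqrt{m''}W'')/\sqrt{m_j}$, except that the forces of the unit are evaluated at $\theta'$ instead of $\bar\theta$. On the locking event this changes them by $O(\Lambda^{-2/5})$. Apply Gronwall's inequality. ∎

**Proposition 1.** *Let $n\ge3$ and $\varepsilon,\delta,\eta>0$.*

*(a) There is a connected $(\kappa_n,\varepsilon)$-ideal module of $n$ oscillators whose core consists of $n-1$ oscillators of equal frequency.*

*(b) There is a larger connected $(\kappa_n,\varepsilon)$-ideal module with all $|\omega_i|\le\delta$, whose core contains a fraction $1-1/n$ of its oscillators.*

*(c) There are a connected weighted graph, a clock and a two-valued law with the following property. If the frequencies are drawn independently from the law, then with probability at least $1-\eta/2$ the resulting module is $(\kappa_n,\varepsilon)$-ideal with that clock.*

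*Proof.* (a) Take the pair of Lemma 2 with $M=n-2$ and accuracy $\varepsilon/3$. Consider the Kuramoto unit with masses $1$ and $M$, common frequency $\omega_0$ and link weight $\Lambda k$. Add a relay of mass 1, with $\Omega\to-\infty$ and $c_1c_2=\Lambda b$. By Lemma 3 the limiting forces are

$$f_1=\omega_0-2c_1^2-\Lambda b+\Lambda H_-,\qquad f_2=M\omega_0-(1+1/M)c_2^2-\Lambda b+\Lambda H_+.$$

These agree with (4) when

$$\omega_0=\Lambda(\Delta+b)+2c_1^2=\frac{\Lambda b+(1+1/M)c_2^2}M.$$

With $c_2=\Lambda b/c_1$, the second equality has a solution $c_1>0$ by the intermediate value theorem. By the transfer rule, the three-oscillator unit is $(\kappa_n,\varepsilon/2)$-ideal for some finite $\Omega$. Now split the mass $M$ into unit masses of frequency $\omega_0$, using Lemma 4 and the transfer rule $M-1$ times.

(b) Take the module of (a) with accuracy $\varepsilon/2$. Multiply all masses by an integer $L$, keeping the forces $f_i$. This divides all frequencies by $L$. By Brownian scaling, runs of the new unit are runs of the old one slowed down by the factor $L$. The new unit is therefore ideal with the same $\kappa_n$ and accuracy, and with clock $(\nu/L,L\tau)$. Choose $L$ so that the frequencies are at most $\delta$ in modulus. Then split each oscillator into $L$ unit masses of its own frequency.

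(c) Take the module of (a) with accuracy $\varepsilon/3$. Add a constant to its frequencies so that all $\omega_i>0$, which changes only $\nu$. Call this module $A$.

Now set all these frequencies to zero, and add a fast oscillator of mass $L$ and frequency $\Omega$, with links $a_i=\sqrt{2\Omega_0\omega_i}$. Let $\Omega_0,L\to\infty$ with $|\Omega-\Omega_0|\le1$. By Lemma 3 with $\varrho=0$, this unit tends to $A$. We can thus fix $\Omega_0$ so that it is $(\kappa_n,\varepsilon/2)$-ideal, with the clock of $A$, for all large $L$ and all $|\Omega-\Omega_0|\le1$.

Let the law give the value $\Omega_0/p$ with probability $p$ and the value 0 otherwise, where $0<p<1$ and $np\le\eta/4$. Fix $L$ so large that, in addition, the mean of $L$ samples lies within 1 of $\Omega_0$ with probability at least $1-\eta/4$. Call an assignment of $n+L$ frequencies *good* if the first $n$ vanish and the remaining ones, $x_1,\dots,x_L$, have such a mean. An assignment is good with probability at least $1-\eta/2$.

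For a good assignment, let $\Omega$ be the mean of the $x_j$. Split the fast oscillator, one piece at a time, into unit masses with frequencies $x_1,\dots,x_L$. There are finitely many good assignments, so each new link weight can be chosen large enough for all of them at once. The resulting weighted graph does not depend on the assignment. ∎

## II. The stationary state of the network

Consider a stationary network with row sums of $J$ at most $K$. Suppose some of its modules are $(\kappa,\varepsilon)$-ideal, with a common clock and a common $t_0$.

**Lemma 5.** *For all $\eta,C>0$ there is $\varepsilon_0>0$, depending on nothing else, with the following property. If $\varepsilon\le\varepsilon_0$, the probability that at least $\eta N$ ideal modules fail is at most $e^{-CN}$.*

*Proof.* We use Föllmer's theorem [16] on the finite time interval in question. It states that if $\mathbb Q$ has finite relative entropy $H$ with respect to the law of the initial state and the noise, then there is an adapted $v$ such that $W-\int v\,dt$ is a $\mathbb Q$-Brownian motion and $\mathbb E_{\mathbb Q}\int|v|^2dt\le2H$.

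Suppose the event in the lemma has probability greater than $e^{-CN}$. Let $\mathbb Q$ be the law conditioned on it, so that $H\le CN$. Put $L=8C/\eta$.

For an ideal module $a$, let $v^a$ be its block of $v$. Define $\hat W^a$ from $W^a$ by switching off the drift $v^a$ once $\int|v^a|^2$ reaches $L$. By Girsanov's theorem, $\hat W^a$ is a Brownian motion under a measure $\mathbb Q_a$ with $\mathbb E_{\mathbb Q_a}(d\mathbb Q/d\mathbb Q_a)^2\le e^L$.

Solve (S1) with noise $\hat W^a$, using the actual initial state and the actual force of module $a$. Under $\mathbb Q_a$ this is a run, so it fails with probability at most $\varepsilon$. It coincides with the actual module unless the drift was switched off. The Cauchy–Schwarz and Markov inequalities give

$$\mathbb Q(a\text{ fails})\le\sqrt{\varepsilon e^L}+L^{-1}\,\mathbb E_{\mathbb Q}\!\int|v^a|^2dt.$$

Summing over the ideal modules yields $\eta N\le N\sqrt{\varepsilon e^L}+\eta N/4$, which is false for small $\varepsilon$. ∎

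We compare the ports with the classical system

$$dY_a=\frac\beta N\sum_b\sin(Y_b-Y_a)\,dt+\sqrt2\,dB_a.\tag{S4}$$

Let $\beta>2$, $r=r(\beta)$ and $0<\delta\le r/2$. Put $\mathcal S=\{|R-r|\le\delta\}$ and $\mathcal S'=\{|R-r|\le\delta/2\}$.

**Lemma 6.** *There are $T,c>0$ such that, for large $N$,*

$$\mathbb P_y(Y(T)\notin\mathcal S')\le e^{-2cN}\ \text{ for }y\in\mathcal S,\qquad
\mathbb P_y(Y(T)\in\mathcal S')\ge e^{-cN}\ \text{ for all }y.$$

*Proof. Step 1: the limit equation.* Consider

$$\partial_tq=\partial_\theta^2q-\beta\,\partial_\theta\big[q\,{\rm Im}(ze^{-i\theta})\big],\qquad z=\int e^{i\theta}q\,d\theta.$$

We use the following facts from [17, Theorem 2.1, Section 4.1, Propositions 4.1 and 4.4]. Every initial probability measure gives a unique solution, which is smooth for $t>0$. The free energy $F(q)=\int q\log q-\beta|z|^2/2$ does not increase. If $z(0)\ne0$, the solution approaches, in smooth norms, the circle of densities proportional to $e^{\beta r\cos(\theta-\alpha)}$. The only other equilibrium is the uniform density.

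The uniform density does not minimize $F$ for $\beta>2$, so this circle is the set of minimizers. Fix $r_1>0$. For $t>0$, $F(q_t)$ is a weakly continuous function of $q_0$, by parabolic smoothing. By Dini's theorem, $F(q_t)\to\min F$ uniformly on the compact set $\{|z(0)|\ge r_1\}$. Lower semicontinuity of $F$ and compactness then give a time $T_1(r_1)$ such that $\big||z(t)|-r\big|\le\delta/4$ for all $t\ge T_1(r_1)$ and all such initial measures.

*Step 2: finite $N$.* Let $q_0$ be the empirical measure of $y$. Let $\bar Y_a$ start at $y_a$, with noise $B_a$ and drift $\beta\,{\rm Im}(z(t)e^{-i\bar Y_a})$. These processes are independent, and $\bar z(t)=N^{-1}\sum_ae^{i\bar Y_a(t)}$ has mean $z(t)$. Gronwall's inequality gives

$$\big|R(Y(t))-|z(t)|\big|\le|\bar z(t)-z(t)|+\beta e^{2\beta t}\int_0^t|\bar z-z|.$$

The right side has mean $O(N^{-1/2})$, and changes by $O(1/N)$ when one path $\bar Y_a$ is changed. By the bounded differences inequality, for each $T_2$ there is $c_0>0$ such that, for large $N$,

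$$\mathbb P_y(Y(t)\notin\mathcal S')\le e^{-c_0N}\qquad\text{if }R(y)\ge r_1\text{ and }T_1(r_1)\le t\le T_2.\tag{S5}$$

Apply this with $r_1=r/2$ at a fixed time $T_0>T_1(r/2)$, and write the constant as $3c$. Iterating gives $\mathbb P_y(Y(jT_0)\notin\mathcal S')\le je^{-3cN}$ for $y\in\mathcal S$. So the first claim holds for $T=jT_0$, with any fixed $j$.

*Step 3: leaving incoherence.* Put $h=\min\{c,1/(8\beta+24)\}$. Define

$$C=\frac1N\sum_a\cos(Y_a-\alpha),\qquad V=\frac1N\sum_a\sin^2(Y_a-\alpha),$$

with $\alpha\in\{0,\pi/2\}$ chosen so that $V(0)\ge1/2$. Add the drift $-\sin(Y_a-\alpha)$ to (S4) during $[0,h]$. Then $V$ has drift at most $\beta+3$ in modulus, and $C$ has drift at least $V-(1+\beta)R$. Both martingale parts have variance $O(1/N)$.

With probability tending to 1, therefore, $V\ge1/4$ on $[0,h]$, and $R$ reaches $h/20$ by time $h$. Otherwise we would have

$$h/10\ge C(h)-C(0)\ge h/4-h/160-o(1).$$

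The Girsanov density of the added drift has second moment at most $e^{hN/2}$. By Cauchy–Schwarz, the unmodified process reaches $R\ge h/20$ by time $h$ with probability at least $\frac14e^{-hN/2}$.

Choose $T=jT_0\ge T_1(h/20)+h$. The strong Markov property and (S5) give $\mathbb P_y(Y(T)\in\mathcal S')\ge\frac18e^{-hN/2}\ge e^{-cN}$ for large $N$. ∎

**Proposition 2.** *Let $\beta=\kappa K>2$ and $\delta>0$. There are $\varepsilon,\eta,c>0$ and $N_0$, depending only on $\kappa$, $K$ and $\delta$, with the following property. Suppose that $N\ge N_0$, that $J$ is a $(K,\eta)$-expander, and that all but at most $\eta N$ modules are $(\kappa,\varepsilon)$-ideal with a common clock. Then in the stationary state*

$$\mathbb P\big(|R-r(\beta)|>\delta\big)\le3e^{-cN}.$$

*Proof.* We may assume $\delta\le r(\beta)/2$. Take $T$ and $c$ from Lemma 6, and let $\varepsilon\le1/T$. Define

$$X_a(t)=\theta_{a1}(t_0+\tau t)-\nu\tau t,\qquad B_a(t)=\tau^{-1/2}e_a\cdot\big[W^a(t_0+\tau t)-W^a(t_0)\big],$$

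with any unit vector $e_a$ for a module that is not ideal. The $B_a$ are independent Brownian motions, independent of $X(0)$. For an ideal module that does not fail, (S2) says that, for $t\le T$,

$$\Big\|X_a(t)-X_a(0)-\kappa\int_0^t\sum_bJ_{ab}\sin(X_b-X_a)-\sqrt2B_a(t)\Big\|\le\varepsilon.\tag{S6}$$

Let $Y$ solve (S4) with $Y(0)=X(0)$. The matrix with entries $J_{ab}-K/N$ has norm at most $\eta$. So replacing $J_{ab}$ by $K/N$ changes the sum in (S6) by at most $\eta$, on average over $a$. If fewer than $\eta N$ ideal modules fail, then $d(t)=N^{-1}\sum_a\|X_a(t)-Y_a(t)\|$ satisfies

$$d(t)\le\varepsilon+2\pi\eta+\kappa\eta T+2\beta\int_0^td.$$

Choose $\eta$, and then $\varepsilon$, so small that this forces $d(T)\le\delta/2$ and that Lemma 5 applies with $C=2c$. Then $|R(X(T))-R(Y(T))|\le\delta/2$, except with probability at most $e^{-2cN}$.

We conclude by balancing entrances and exits, as in [18]. Since $R(X(t))$ is stationary,

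$$\mathbb P\big(X(0)\notin\mathcal S,\ X(T)\in\mathcal S\big)=\mathbb P\big(X(0)\in\mathcal S,\ X(T)\notin\mathcal S\big).$$

By Lemma 6, the left side is at least $e^{-cN}\mathbb P(X(0)\notin\mathcal S)-e^{-2cN}$, and the right side is at most $2e^{-2cN}$. ∎

**Proof of Theorem 1.** Part (b) follows from Propositions 1(a) and 2.

For part (a), let $K$ bound the row sums of $J$, and use the module of Proposition 1(a). Let $Y$ start at $X(0)$ and solve the equation in (S6) with zero error. This is a nondegenerate diffusion on a torus, so its law converges to $\mu_{\kappa_nJ}$ in total variation, uniformly in the initial state. With probability at least $1-N\varepsilon$ no module fails, and then Gronwall's inequality gives

$$\max_a\|X_a(T)-Y_a(T)\|\le\varepsilon e^{2\kappa_nKT}.$$

Choose $T$ large, and then $\varepsilon$ small. ∎

**Proof of Theorem 3.** Take identical frequencies first. By (2), and Theorem 2 with $n=1$ (proved below),

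$$\langle R^2\rangle\le\frac{\eta(2+\eta)}{K(2-K)}.$$

The vectors of internal phase differences of the modules are independent, identically distributed, and independent of the ports. Hence $\langle R_{\rm all}^2\rangle\le\langle R^2\rangle+1/N$. Both averages are below $\delta^2$ for small $\eta$ and large $N$, whatever the module graph.

Now choose $n$ with $\kappa_nK>2$, $r(\kappa_nK)\ge1-\delta/4$ and $2/n\le\delta/4$. Take $\varepsilon$ and $\eta$ from Proposition 2 with tolerance $\delta/8$. Decrease them so that $3\varepsilon\le\delta/8$ and the previous paragraph applies. Whenever Proposition 2 applies and $N$ is large, $\langle R\rangle\ge1-\delta/2$.

For (a), use the module of Proposition 1(b). The condition on the core gives $\langle|R_{\rm all}-R|\rangle\le2/n+3\varepsilon<\delta/2$.

For (b), use Proposition 1(c). By the law of large numbers, all but at most $\eta N$ modules are ideal with the common clock, with probability tending to 1. ∎

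## III. The limit on the effect of inhomogeneity

We bound the response of a module by Fisher information, in the spirit of the fluctuation–response inequalities of [19]. The sharp constant comes from the following inequality.

**Lemma 7.** *Let $x$ have a smooth positive density $\rho$ on the circle, and put $I=\mathbb E(\rho'/\rho)^2$. For $0\le\alpha\le c$,*

$$I\ge4c\,\mathbb E\cos x+4\alpha^2\,\mathbb E\sin^2x-2(\alpha^2+c^2).\tag{S7}$$

*Proof.* Expanding $\mathbb E(\rho'/\rho+2c\sin x)^2\ge0$ gives

$$I\ge4c\,\mathbb E\cos x-4c^2\,\mathbb E\sin^2x.$$

We show that the same holds with $\cos^2x$ in place of $\sin^2x$. Normalize the circle to have measure 1, and put $\psi=\sqrt\rho$, $y=c\cos x$ and $V=1-y+y^2>0$. Pairing $x$ with $x+\pi$ gives

$$\int\frac1V=\int\frac{1+y^2}{1+y^2+y^4}\le1.$$

Hence $(\int\psi)^2\le\int V\psi^2$ by Cauchy–Schwarz. The Poincaré inequality now yields

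$$\frac I4=\int\psi'^2\ge1-\Big(\int\psi\Big)^2\ge\mathbb E(y-y^2),$$

as required.

With $q=\mathbb E\cos2x$, the two bounds together say that $I\ge4c\,\mathbb E\cos x-2c^2+2c^2|q|$. Finally, $2c^2|q|\ge-2\alpha^2q=4\alpha^2\mathbb E\sin^2x-2\alpha^2$. ∎

**Proof of Theorem 2.** *Step 1: an identity.* Let $f$ be the vector of all internal drifts. Put $z_a=e^{i\theta_{a1}}$ and $h=Jz$. The force on port $a$ is $u_a={\rm Im}(h_a\bar z_a)$. Let $u$ be the vector with these entries at the ports and zeros elsewhere.

Let $p$ be the stationary density, and let $p_0$ be the stationary density for $J=0$. Both are smooth and positive. By uniqueness, $p_0$ is invariant under rotation of any single module. Put $\Psi=\log(p/p_0)$. The two stationary Fokker–Planck equations give

$$\int(f+u-\nabla\log p)\cdot\nabla\Psi\;p=0,$$

$$\int(f-\nabla\log p_0)\cdot\nabla\Psi\;p=\int(fp_0-\nabla p_0)\cdot\nabla e^\Psi=0.$$

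Subtracting, and writing $\nabla_a$ for the gradient in module $a$, we obtain

$$\sum_a\big\langle|\nabla_a\Psi|^2-u_a\,\partial_{a1}\Psi\big\rangle=0.\tag{S8}$$

*Step 2: one module.* Put $\Sigma_a=\sum_j\partial_{aj}\Psi$. By the invariance of $p_0$, this also equals $\sum_j\partial_{aj}\log p$. Let $e_1$ be the coordinate vector of the port. Completing the square and applying Cauchy–Schwarz in $\mathbb R^n$ gives

$$\begin{aligned}
n\big(|\nabla_a\Psi|^2-u_a\partial_{a1}\Psi\big)&=n\Big|\nabla_a\Psi-\frac{u_a}2e_1\Big|^2-\frac n4u_a^2\\
&\ge\Sigma_a^2-\Sigma_au_a-\frac{n-1}4u_a^2.
\end{aligned}$$

Condition on all other modules and on the phase differences inside module $a$. This fixes $h_a$. The remaining variable is $x=\theta_{a1}-\arg h_a$. Its conditional density $\rho$ satisfies $\rho'/\rho=\Sigma_a$, and $u_a=-|h_a|\sin x$. After an integration by parts, the conditional mean of the last line is

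$$I-|h_a|\,\mathbb E\cos x-\frac{n-1}4|h_a|^2\,\mathbb E\sin^2x.$$

Apply Lemma 7 with $\alpha=\sqrt{n-1}\,|h_a|/4$ and $c=(1+\sqrt n)|h_a|/4$. The expression is then at least

$$\sqrt n\,\Big(|h_a|\,\mathbb E\cos x-\frac{|h_a|^2}{K_n}\Big).$$

Averaging, summing over $a$ and using (S8), we find

$$\langle z^*Jz\rangle\le K_n^{-1}\langle|Jz|^2\rangle.\tag{S9}$$

*Step 3: the ports.* The component of $z$ along the constant vector has squared norm $NR^2$. Its orthogonal component has squared norm at most $N$. So (S9) gives

$$(K-K^2/K_n)\langle R^2\rangle\le\eta+\eta^2/K_n,$$

which is the first bound in (6).

*Step 4: all oscillators.* By (S8) and Cauchy–Schwarz, $\langle|\nabla\Psi|^2\rangle\le\langle|h|^2\rangle$. Hence

$$\sum_a\langle\Sigma_a^2\rangle\le NE,\qquad E=n\big(K^2\langle R^2\rangle+\eta^2\big).$$

Put $\zeta_a=n^{-1}\sum_je^{i\theta_{aj}}$ and $Z=\sum_a\zeta_a$. Integration by parts along the rotation of module $a$ gives $\langle\bar Z\zeta_a\Sigma_a\rangle=-i\langle(\bar Z-\bar\zeta_a)\zeta_a\rangle$. Sum over $a$ and use $|\zeta_a|\le1$ to get

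$$\langle|Z|^2\rangle\le N+N\sqrt{E\,\langle|Z|^2\rangle}.$$

Since $|Z|=NR_{\rm all}$, this implies $\langle R_{\rm all}^2\rangle\le2/N+E$. ∎

Finally, the constant $K_n$ is exact for general smooth internal drifts. For $n\ge2$, take the pair of Lemma 2 with $M=n-1$ and split its heavy oscillator by Lemma 4. No relay is needed, and we obtain a unit of $n$ oscillators of mass 1 that is $(2/K_n,\varepsilon)$-ideal. The proof of Proposition 2 does not use the form of the internal drift, so it gives synchrony at any prescribed $K>K_n$.
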